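# The Safety Threshold of Graph-Based Semi-Supervised Learning: Kesten–Stigum plus One Ninth

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose we know only that a graph has average edge probability $a/n$ within two classes and $b/n$ across them. When can an arbitrarily small fraction of labels be turned into an accuracy bounded away from one half, whatever latent space produced the graph? For the stochastic block model the answer is the Kesten–Stigum condition $(a-b)^2>2(a+b)$. We show that over all sparse latent space models the threshold is
$$(a-b)^2=2(a+b)+\tfrac49+o(1),$$
where the error vanishes as the mean degree grows. Above it, one linear-time propagation algorithm succeeds on every such model without knowing the latent space or the kernel. Below it, we construct a model on which every algorithm fails. At every mean degree larger than one, the additive correction is strictly positive and at most $4$. The block model is therefore never the hardest model with given homophily, although all latent structure together costs only an additive constant.

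## 1 INTRODUCTION

Graph-based semi-supervised learning (G-SSL) infers the labels of many nodes from the labels of a few. Its usual justification is homophily, an average over pairs of nodes. A user rarely knows more about the graph than such averages, and so needs to know what they guarantee.

Sheshadri et al. [2021] made this question precise with the notion of *GLM-safety*. They consider the Graph Latent Model (GLM) of Ke and Honorio [2019], in which the latent space and the kernel are arbitrary. They rank algorithms by the set of average edge probabilities $(p,q)$ on which a given accuracy is guaranteed, and compare Label Propagation (LP), Expander and their own CSX. They do not ask how large this set can be. Their condition for LP and Expander also needs $p-q\gtrsim\sqrt{\ln n/n}$, whereas their Cora and Citeseer graphs have mean degree about three.

At bounded degree, write $p=a/n$, $q=b/n$, $d=(a+b)/2$ and $\mu=(a-b)/2$. In the Stochastic Block Model (SBM), beating chance is possible exactly above the Kesten–Stigum (KS) threshold $\mu^2=d$ [Massoulié, 2014, Mossel et al., 2015, 2018]. A vanishing fraction of labels leaves this threshold in place [Kanade et al., 2016]. In the degree-corrected SBM, degree heterogeneity lowers it [Gulikers et al., 2017, 2018].

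Results for more general models depend on the whole kernel. Cai et al. [2020] design weighted message passing for block models from their connectivity matrix. Stephan and Massoulié [2020] and Abbe et al. [2020] recover eigenfunctions whose squared eigenvalue exceeds the largest eigenvalue of the kernel. No value of $(a,b)$ implies that condition, since a tiny uninformative cluster of high degree makes the largest eigenvalue arbitrarily large. Moitra et al. [2016] show that the KS threshold shifts under an adversary who edits the realised graph. In a GLM, by contrast, edges are independent given the latent vectors.

We determine the safety threshold over all sparse GLMs (Theorem 2). It is
$$\mu^2=d+\tfrac19+o(1)\qquad(d\to\infty),$$
and it lies in $(d,d+1]$ for every $d>1$. The positive side is achieved by *Degree-Calibrated Propagation* (DCP), which weights messages by the degrees of nearby nodes. The negative side is information-theoretic. It uses a rank-two kernel whose degree heterogeneity is large enough to amplify noise but too small to be estimated well.

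## 2 GRAPH-BASED SEMI-SUPERVISED LEARNING

This section fixes the setting and describes the algorithm.

**G-SSL setting.** Node $i\in[n]$ has a label $y_i\in\{\pm1\}$. The learner sees the graph and $Y'_i$, which equals $y_i$ with probability $\epsilon$ and $0$ otherwise. Accuracy is the fraction of nodes classified correctly. We write $\operatorname{clip}_\beta$ for the projection of $\mathbb R$ onto $[-\beta,\beta]$.

**Weight rules.** A *branch* of a rooted tree $T$ is the subtree rooted at a child of the root. Let $K=K(T)$ be the number of branches. Write $T-B$ and $T+B$ for the tree with a branch $B$ removed or added. A *weight rule* of radius $R$ is a function $h(T)$ of the shape of the first $R$ generations, satisfying
$$\tfrac12(K+1)^{-1/2}\le h\le2 .$$

**DCP.** The algorithm has three parameters: a weight rule $h$, a real polynomial *filter* $\psi(t)=\sum_{j=0}^\ell c_jt^j$, and a scale $L>0$. On a partially labelled tree, put $m_j=0$ for $j>\ell$ and
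$$m_j(T)=\frac{c_j}{\epsilon}Y'_{\rm root}+\sum_{B}h(T-B)\,m_{j+1}(B),\qquad Z(T)=\sum_B m_0(B),\tag{1}$$
where the sums run over branches. Let $T_i$ be the tree of non-backtracking walks from node $i$, each walk carrying the value of $Y'$ at its endpoint. Independently for each $i$, DCP predicts $+1$ with probability $\frac12\big(1+\operatorname{clip}_1(Z(T_i)/L)\big)$.

**Two weight rules.** The basic rule is $h_0=(K+1)^{-1/2}$. The sharp rule is used for large $d$. Set
$$\eta=d^{-1/20},\qquad\beta=d^{-2/5},\qquad\gamma=1-\eta,\qquad\phi(k)=\operatorname{clip}_\beta\!\Big(\frac{k-d}{d}\Big).$$
Let $\phi_1(T)$ be the average of $\phi(K(B))$ over the branches, and let $\phi_2(T)$ be the average of $\phi_1(B)$. Empty averages are zero. Define
$$h_\star^2=\frac{1+U}{(1+U')(K+1+\eta)},\qquad U=\frac\gamma9\big(3\phi(K+1)+2\phi_1\big),\quad U'=\frac\gamma9\big(3\phi_1+2\phi_2\big).\tag{2}$$
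For large $d$ this is a weight rule of radius $3$.

**Scalability.** The subtrees in (1) are indexed by directed edges, so DCP is a message-passing algorithm. With either rule it takes $O\big(n+(\ell+1)\sum_i\deg(i)^2\big)$ operations. For fixed parameters, this is $O(n)$ in expectation on the models below.

## 3 SPARSE PARTIALLY LABELLED GRAPH LATENT MODEL

We use the partially labelled GLM (PL-GLM) of Sheshadri et al. [2021] at bounded degree, with independent uniform labels in place of exactly equal classes. The label is treated as one coordinate of the latent vector. The kernel may ignore that coordinate, so the classes may overlap arbitrarily.

**Definition 1** (Sparse PL-GLM). *For each $n$, let $(\mathcal X,P)$ be a standard probability space, $y:\mathcal X\to\{\pm1\}$ a measurable function of mean zero, and $f:\mathcal X^2\to[0,1]$ a symmetric measurable function. All three may depend on $n$.*

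1. ***Latent vectors.*** *The $x_i$ are i.i.d. with law $P$, and $y_i=y(x_i)$.*
2. ***Edges.*** *Given the latent vectors, each edge $ij$ is present independently with probability $f(x_i,x_j)$.*
3. ***Labels.*** *Each label is revealed independently with probability $\epsilon$.*
4. ***Sparsity.*** *With $W=nf$, the expected degree $\Lambda(x)=\int W(x,x')P(dx')$ is at most a constant $D$, and $\sup f\to0$.*
5. ***Homophily.*** *$a=E[W(x_1,x_2)\mid y_1=y_2]$ and $b=E[W(x_1,x_2)\mid y_1\ne y_2]$ do not depend on $n$.*

Item 4 excludes two degenerate cases. Without the degree bound, all edges could lie among $o(n)$ nodes. Without $\sup f\to0$, the graph could consist of small components, most of which contain no label.

We also write $W$ for the operator $Wg(x)=\int W(x,x')g(x')P(dx')$. It is self-adjoint on $L^2(P)$ with norm at most $D$, and
$$d=\int\Lambda\,dP,\qquad\mu=\int y\,Wy\,dP .$$

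**The Poisson tree.** In this tree, the children of a vertex with latent vector $x$ form a Poisson process of intensity $W(x,\cdot)\,dP$. Labels are revealed as above. We write $E_x$ for expectation when the root is $x$; otherwise the root has law $P$. The following lemma is standard for a fixed kernel [Bollobás et al., 2007].

**Lemma 1.** *For any fixed radius, the neighbourhoods of two given nodes, with their latent vectors and revealed labels, are within total variation distance $o(1)$ of two independent Poisson trees cut at that radius.*

*Proof.* Explore breadth first, and let $\tau=\sup f$. Suppose at most $k$ nodes have been discovered. The undiscovered nodes have i.i.d. latent vectors, with $P$-density proportional to $\prod_i(1-f(x_i,\cdot))$ over the explored nodes $i$. This density is $1+O(k\tau)$.

The new neighbours of the next node $x$ therefore form a binomial process of intensity $(1+O(k\tau+k/n))W(x,\cdot)\,dP$, with success probability $O(D/n)$. By Le Cam's Poisson approximation, it is within $o(1)$ of the required Poisson process. A further edge to a discovered node has probability at most $k\tau$. Generation $j$ of the tree has expected size at most $D^j$, so we may let $n\to\infty$ and then $k\to\infty$. □

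The branches at the root form a Poisson process of trees, whose intensity we call $\iota_x$. We use the Mecke equation [Last and Penrose, 2017, Chapter 4]:
$$E_x\sum_B\Phi(T-B,B)=\int E_x\Phi(T,B)\,\iota_x(dB).$$
The same identity holds for ordered pairs of distinct branches, with $\iota_x\otimes\iota_x$ on the right.

## 4 GENERALIZATION BOUNDS

We now reduce the success of DCP to two inequalities on its weight rule. Let $H_1(x)=E_xh$ and $H_2(x)=E_xh^2$.

**Theorem 1.** *Fix $a,b,D$, a weight rule $h$ and $\rho>1$. There is $\delta>0$ such that, for every $\epsilon\in(0,1]$, one choice of $\psi$ and $L$ has the following property. DCP has accuracy at least $\frac12+\delta$, with probability tending to one, on every sparse PL-GLM with these parameters that satisfies, for each $n$,*
$$H_2\,Wv\le v\quad\text{for some measurable }v:\mathcal X\to[\tfrac12,2],\tag{3}$$
$$|\mu|\ge\rho\,\Gamma,\qquad\text{where }\Gamma=\int\frac{dP}{H_1}.\tag{4}$$

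*Proof.* Constants $C$ depend only on $D,R,\rho$. In particular, they do not depend on $\epsilon$ or on the model. Norms are in $L^2(P)$.

*Step 1: the filter.* Let $r=(1+\rho)/2$. Let $\mathcal K\subset\mathbb C$ be the union of the disc $\{|t|\le r\}$ and the interval $[-2D,2D]$. Define $F=0$ on the disc and $F(t)=\operatorname{sign}(t)(|t|-r)_+$ on the interval.

Mergelyan's theorem [Rudin, 1987, Theorem 20.5] states that a continuous function on a compact set with connected complement, holomorphic in the interior, is a uniform limit of polynomials. It gives $\psi$ with
$$|\psi-F|\le\min\Big\{\sqrt\epsilon,\ \frac{\rho-r}{4D}\Big\}\quad\text{on }\mathcal K .$$
Taking real parts of the coefficients preserves this bound. Cauchy's estimate gives
$$|c_j|\le\sqrt\epsilon\,r^{-j}.\tag{5}$$

The tails $\psi_j(t)=\sum_{i\ge j}c_it^{i-j}$ satisfy
$$|\psi_j(t)|\le Cr^{-j/2}\qquad(-2D\le t\le2D).\tag{6}$$
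For $|t|\le\sqrt r$, this follows by summing (5). For $|t|>\sqrt r$, use $\psi_j(t)=t^{-j}\psi(t)-\sum_{i<j}c_it^{i-j}$ together with (5) and $|\psi|\le2D+1$.

*Step 2: the signal.* Work on the Poisson tree. By Jensen's inequality, $\frac12(D+1)^{-1/2}\le H_1\le2$. So $L^2(P/H_1)$ and $L^2(P)$ have equivalent norms. On the former space, $S=H_1W$ is self-adjoint with norm at most $2D$.

Let $g_j(x)=E_xm_j$. The Mecke equation turns (1) into $g_j=c_jy+Sg_{j+1}$. Hence, by (6),
$$g_j=\psi_j(S)y,\qquad\|g_j\|\le Cr^{-j/2}.\tag{7}$$

Let $\nu$ be the normalised spectral measure of $y$ for $S$ in $L^2(P/H_1)$. Its mean is $\mu/\Gamma$, and
$$E[y_{\rm root}Z]=\int y\,Wg_0\,dP=\Gamma\int t\,\psi(t)\,d\nu(t).$$
The function $tF(t)$ is even and convex. Jensen's inequality and (4) give $\Gamma\int tF\,d\nu\ge|\mu|(\rho-r)$. Replacing $F$ by $\psi$ costs at most $\Gamma(\rho-r)/2$, and $\Gamma\le|\mu|$. Therefore
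$$E[y_{\rm root}Z]\ge\alpha:=|\mu|(\rho-r)/2 .\tag{8}$$

*Step 3: conditional means.* Let $\mathcal F$ record the shape and latent vectors of the first $R$ generations, but not which labels are revealed. Put $e_j(x)=E_x\big|E[m_j\mid\mathcal F]\big|$. Unrolling (1) $R$ times gives
$$m_j(T)=\sum_{|o|<R}\omega_o\,c_{j+|o|}\,Y'_o/\epsilon+\sum_{|o|=R}\omega_o\,m_{j+R}(T_o).$$
Here $o$ is a vertex, $|o|$ its depth and $T_o$ its subtree. The factor $\omega_o\le2^R$ is the product of the weights on the path to $o$.

Each of these weights omits the branch containing $o$. So, given $\mathcal F$, the factor $\omega_o$ is independent of $T_o$ when $|o|=R$, and of $Y'_o$ for every $o$. Consequently $e_j\le Cr^{-j}+2^RW^R|g_{j+R}|$, and
$$\|e_j\|\le Cr^{-j/2}.\tag{9}$$

*Step 4: the noise.* Let $V_j(x)=E_xm_j^2$, and expand the square of (1). The terms with two distinct branches contribute
$$\iint E_x\big[h(T+B')\,h(T+B)\big]\,m_{j+1}(B)\,m_{j+1}(B')\,\iota_x(dB)\,\iota_x(dB').$$
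The weights depend on $B$ and $B'$ only through their first $R$ generations. Conditioning on these bounds the expression in absolute value by $4(We_{j+1})^2$. Thus
$$V_j\le H_2\,WV_{j+1}+\Big[c_j^2/\epsilon+2|c_j|\,|Sg_{j+1}|+4(We_{j+1})^2\Big].$$
By (5), (7) and (9), the bracket has integral at most $Cr^{-j}$.

Multiply by $Wv\le2D$ and integrate. By (3) and the symmetry of $W$,
$$\int(Wv)V_j\,dP\le\int v\,WV_{j+1}\,dP+Cr^{-j}=\int(Wv)V_{j+1}\,dP+Cr^{-j}.$$
Since $V_{\ell+1}=0$ and $\Lambda\le2Wv$, summing over $j$ gives
$$EZ^2=\int\Lambda V_0\,dP+\|Wg_0\|^2\le C_1,\tag{10}$$
where $C_1$ depends only on $D,R,\rho$.

*Step 5: rounding.* Take $L=C_1/\alpha$. Since $|t-\operatorname{clip}_1t|\le t^2/4$, (8) and (10) give
$$E\big[y_{\rm root}\operatorname{clip}_1(Z/L)\big]\ge\frac{3\alpha^2}{4C_1}.$$
The score $Z$ depends on a bounded number of generations. By Lemma 1, each node of the graph is classified correctly with probability at least $\frac12+\frac{3\alpha^2}{8C_1}-o(1)$. By the same lemma, these events have pairwise covariance $o(1)$. Chebyshev's inequality proves the theorem with $\delta=\alpha^2/(4C_1)$. □

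**Novelty.** The comparison of first and second moments on a tree is that of Kesten and Stigum [1966]. Non-backtracking propagation for communities is due to Krzakala et al. [2013], and Abbe and Sandon [2018] use polynomial factors to cancel unwanted eigenvalues of a block model. Here a single filter serves every kernel, of any rank, and the weights may depend on the observed neighbourhood.

**Takeaways.**

- **Few labels.** The advantage $\delta$ does not depend on $\epsilon$. Fewer labels only call for a different filter.
- **Heterophily.** Only $|\mu|$ matters.
- **More classes.** For $k$ equally likely classes, let $y$ range over the unit vectors of a regular simplex. Put $d=(a+(k-1)b)/k$ and $\mu=(a-b)/k$. Steps 1–4 hold with inner products in place of products. Predict class $e$ with probability $(1+\langle e,\bar Z\rangle)/k$, where $\bar Z$ is the projection of $Z/L$ onto the unit ball. This gives accuracy $1/k+\delta$, so the sufficient conditions below hold for every $k$.

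## 5 GLM-SAFETY

We take the version of GLM-safety in which the guarantee must survive as labels become scarce.

**Definition 2** (GLM-safety). *A pair $(d,\mu)$ with $|\mu|\le d$ is* **safe** *if for every $D$ there is $\delta>0$ with the following property. For every $\epsilon>0$, one algorithm has accuracy at least $\frac12+\delta$, with probability tending to one, on all sparse PL-GLMs with parameters $(d,\mu,D)$.*

*The pair is* **unsafe** *if there is a PL-GLM with parameters $(d,\mu)$, whose latent space and bounded kernel $W$ do not depend on $n$, on which*
$$\lim_{\epsilon\to0}\ \limsup_{n\to\infty}\ \sup_{\rm algorithms}E[\text{accuracy}]=\tfrac12 .$$
*The supremum includes algorithms that know the model and have unlimited running time.*

No pair is both safe and unsafe. We can now state the main result.

**Theorem 2** (The safety threshold).

1. *There is an absolute constant $C$ such that, for $d\ge C$, the pair $(d,\mu)$ is*
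$$\text{safe if }\ \mu^2\ge d+\tfrac19+Cd^{-1/20},\qquad\text{unsafe if }\ \mu^2\le d+\tfrac19-Cd^{-1/3}.$$
2. *For every $d>1$, the pair is safe if $\mu^2>d+1$. It is unsafe if $\mu^2\le d+c(d)$, for some $c(d)>0$.*

*In both parts, safety is achieved by DCP.*

| Class of models | Critical value of $(a-b)^2-2(a+b)$ |
|---|---|
| SBM (known) | $0$ |
| All sparse PL-GLMs, any $d>1$ | in $(0,4]$ |
| All sparse PL-GLMs, $d\to\infty$ | $4/9+o(1)$ |

Table 1: The threshold for beating chance with an arbitrarily small fraction of labels.

We prove the safety statements here and the converses in Section 6.

**Safety of the basic rule.** For $h_0$ we have $\Lambda H_2=1-e^{-\Lambda}$, so (3) holds with $v=1$. Two applications of Jensen's inequality give $\Gamma\le\int\sqrt{\Lambda+1}\,dP\le\sqrt{d+1}$. Theorem 1 then gives safety in part 2.

**Safety of the sharp rule.** Safety in part 1 follows from Theorem 1 and the next proposition.

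**Proposition 1.** *For $d$ larger than an absolute constant, the rule $h_\star$ satisfies (3) and $\Gamma^2\le d+\frac19+O(\eta)$ on every sparse PL-GLM of mean degree $d$.*

*Proof.* All implied constants are absolute. We use the relations
$$\beta=o(\eta),\qquad\beta\sqrt d=\eta^{-2},\qquad\beta^3\le\eta/d .$$

Let $M$ be the Markov operator $Mg=Wg/\Lambda$, with $Mg=\int g\,dP$ where $\Lambda=0$. It is self-adjoint for the probability measure $d\pi=(\Lambda/d)\,dP$. In this proof, norms and inner products are in $L^2(\pi)$. Put $Q=(1-e^{-\Lambda})M$ and
$$u(x)=E_x\phi(K),\quad w=\frac\gamma9(3u+2Qu),\quad v=1+w,\quad g=(I-M)w,\quad G=\sqrt{Mv/v}.$$
Since $g=\frac\gamma9\big(3u-(1+2e^{-\Lambda})Mu-2MQu\big)$, we have
$$|u|,\ |w|,\ |g|\le\beta,\qquad G=1-g/2+O(\beta^2).\tag{11}$$

Call $x$ *central* if $|\Lambda(x)-d|\le\beta d/2$, and let $\mathcal N$ be the set of non-central points. For $s,t\ge0$,
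$$|\phi(s)-\phi(t)|\le4|s-t|/\max(t,d).\tag{12}$$
For $t\le4d$ this is the Lipschitz bound. For $t>4d$, the left side vanishes unless $s<t/2$.

By (12), $u=\phi(\Lambda)+O(d^{-1/2})$ everywhere. At a central point, the clipping in $\phi(K)$ and $\phi(K+1)$ is inactive except with probability $\exp(-\Omega(d^{1/5}))$. On $\mathcal N$ we have $|\phi(\Lambda)|\ge\beta/2$, hence $|u|\ge\beta/4$. Thus
$$|u-\phi(\Lambda)|\le O(\beta^2)+O(d^{-1/2})\mathbf 1_{\mathcal N},\qquad\pi(\mathcal N)\le16\|u\|^2/\beta^2 .\tag{13}$$

*Step 1: condition (3).* Given $K=k\ge1$, the branches are i.i.d. with root law $M(x,\cdot)$. So $\phi_1$ and $\phi_2$ have conditional means $Mu$ and $MQu$, and conditional variances at most $\beta^2/k$. The conditional mean of $U'$ is therefore $Mw$. That of $U$ is $\bar U_k=\frac\gamma9(3\phi(k+1)+2Mu)$. A second-order Taylor expansion gives
$$E_x\Big[\frac{1+U}{1+U'}\,\Big|\,K=k\Big]=\frac{1+\bar U_k}{Mv}\Big(1+O\Big(\frac\beta{k+1}\Big)\Big).$$
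This also holds for $k=0$, where both ratios are $1+O(\beta)$. As $\beta=o(\eta)$, the term $\eta$ in (2) absorbs the error:
$$E_x[h_\star^2\mid K=k]=\frac{1+\bar U_k}{(k+1)Mv}\,\vartheta_k,\qquad1-\frac{2\eta}{k+1}\le\vartheta_k\le1 .$$
Because $K$ is Poisson with mean $\Lambda$,
$$\Lambda\,E_x\frac{1+\bar U_K}{K+1}=E_x\big[(1+\bar U_{K-1})\mathbf 1_{K\ge1}\big]=v-e^{-\Lambda}\big(1+\gamma\phi(0)/3\big)\le v .$$
Since $Wv=\Lambda Mv$, this proves (3). With $E_x(K+1)^{-2}\le2/\Lambda^2$, it also gives
$$\Lambda G^2H_2=1-O(\eta/d)\qquad\text{when }\Lambda\ge d/2 .\tag{14}$$

*Step 2: the variance of the weight.* Suppose $\Lambda\ge d/2$. Write $O_2(\cdot)$ for a bound in root mean square under $E_x$. Let $\zeta=(K-\Lambda)/\Lambda$ and $\chi=\phi(K+1)-\phi(\Lambda)$. Both are $O_2(d^{-1/2})$, the latter by (12).

Taylor expansion on $\{|\zeta|\le\frac12\}$, with the Poisson tail bound elsewhere, gives
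$$\sqrt{\Lambda/(K+1+\eta)}=1-\zeta/2+O_2(1/d).$$
Next, $\phi_1-Mu$ and $\phi_2-MQu$ are $O_2(\beta/\sqrt d)$. The function $\sqrt{(1+U)/(1+U')}$ equals $1+O(\beta)$ and has partial derivatives $\pm\frac12+O(\beta)$. Hence, for a non-random number $c_x$,
$$\sqrt\Lambda\,h_\star=c_x-\zeta/2+\gamma\chi/6+O_2(\beta/\sqrt d).$$

So $\Lambda\operatorname{Var}_xh_\star=O(1/d)$. At a central point, $\chi=\zeta+O_2(\beta/\sqrt d)$, and therefore
$$\Lambda\operatorname{Var}_xh_\star=\frac{(1/2-1/6)^2+O(\eta)}{d}=\frac1{9d}+O(\eta/d).$$
Combining this with (14) and $H_1^2=H_2-\operatorname{Var}_xh_\star$ gives
$$\frac1{H_1}\le\sqrt\Lambda\,G\Big(1+\frac1{18d}+O(\eta/d)+O(1/d)\mathbf 1_{\mathcal N}\Big)\qquad(\Lambda\ge d/2).$$
For $\Lambda<d/2$, Jensen's inequality gives
$$1/H_1\le(1+O(\beta))\sqrt{\Lambda+2}\le\sqrt\Lambda\,G+O(\beta\sqrt d).$$

Put $X=G\sqrt{\Lambda/d}$, $J=\int X\,dP$ and $\Delta=\int(1-X)^2dP$. Then $J\le1+O(\beta)$. Where $\Lambda\ge d/2$, we have $X\,dP\le2\,d\pi$. Where $\Lambda<d/2$, we have $X\le\frac34$, so this set has $P$-measure at most $16\Delta$. Integrating the two bounds on $1/H_1$ and using (13),
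$$\frac\Gamma{\sqrt d}\le J+\frac1{18d}+O(\beta)\Delta+O(\eta^4)\|u\|^2+O(\eta/d).\tag{15}$$

*Step 3: reduction to a quadratic form.* Expanding $\Delta$ gives $2J=1+\int G^2d\pi-\Delta$. Let $(x,x')$ have the symmetric law $\pi(dx)M(x,dx')$. Then
$$\int G^2d\pi=E\frac{v(x')}{v(x)}=1+\frac12E\frac{(w(x)-w(x'))^2}{v(x)v(x')}=1+\langle w,g\rangle+O(\beta^3).$$

To bound $\Delta$ from below, let $\xi=2(1-\sqrt{d/\Lambda})$ where $\Lambda>0$. We have $\operatorname{clip}_\beta\xi=\phi(\Lambda)+O(\beta^2)$. Indeed, this is a Taylor expansion when $|\Lambda/d-1|\le2\beta$, and otherwise both are clipped to the same endpoint.

Since $|g|\le\beta$, clipping $\xi$ does not increase its distance from $g$. By (11) and (13),
$$2\big|\sqrt{d/\Lambda}-G\big|\ge|\xi-g|-O(\beta^2)\ge|u-g|-O(\beta^2)-O(d^{-1/2})\mathbf 1_{\mathcal N}.$$
Now $\Delta\ge\int(\sqrt{d/\Lambda}-G)^2d\pi$. Use $(s-t)_+^2\ge s^2-2st$ for $s,t\ge0$, the bound $|u-g|\le2\beta$, and (13). This gives
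$$4\Delta\ge\|u-g\|^2-O(\beta^3)-O(\eta^2)\|u\|^2 .$$
After substituting for $J$ in (15), the coefficient of $\Delta$ is $-\frac12+O(\beta)$. We obtain
$$\frac\Gamma{\sqrt d}\le1+\frac1{18d}-\frac18\Big(\|u-g\|^2-4\langle w,g\rangle\Big)+O(\eta^2)\|u\|^2+O(\eta/d).\tag{16}$$

*Step 4: the quadratic form is positive.* We have
$$\|(Q-M)u\|^2\le\beta^2\int e^{-2\Lambda}(\Lambda/d)\,dP\le\beta^2/d .$$
So replacing $Q$ by $M$ in $w$ and $g$ changes the bracket in (16) by $O(\beta^3)$. After this replacement, $w=k(I-M)u$, where $k(t)=\gamma(5-2t)/9$. The operator $I-M$ has spectrum in $[0,2]$. The bracket becomes the quadratic form in $u$ with spectral multiplier
$$(1-tk)^2-4tk^2=\big(1-(t+2\sqrt t)k\big)\big(1+(2\sqrt t-t)k\big),\qquad k=k(t).$$
On $[0,2]$ the second factor is at least $1$. The first is at least $1-\gamma=\eta$, because
$$9-(t+2\sqrt t)(5-2t)=(\sqrt t-1)^2\,(2t+8\sqrt t+9)\ge0 .\tag{17}$$

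The bracket in (16) is thus at least $\eta\|u\|^2-O(\beta^3)$. For large $d$ this absorbs the term $O(\eta^2)\|u\|^2$. Hence $\Gamma\le\sqrt d\,\big(1+\frac1{18d}+O(\eta/d)\big)$, and squaring completes the proof. □

**Discussion.** We do not use Theorem 1 of Sheshadri et al. [2021], which cannot hold as stated. Its hypothesis is met for large $n$ by $f\equiv0$ with half the labels revealed. It then asserts exact recovery on a graph with no edges.

## 6 THE HARDEST GRAPHS

We now construct models that meet the bound of Proposition 1.

### 6.1 A RANK-TWO PL-GLM

Let $\theta\in[0.9,1.1]$ be a random variable of mean one, and put $s=(2+\theta)/3$. The latent vector is $x=(\theta,y)$, with $y$ uniform and independent of $\theta$. With $\lambda=\mu/d$ and $z=ys/\theta$, define
$$W(x,x')=d\,\theta\theta'+\mu\,ss'yy'=d\,\theta\theta'\,(1+\lambda zz').\tag{18}$$
Assume $|\lambda|\sup z^2<1$, so that $W>0$. This model has parameters $(d,\mu)$, and $\Lambda=d\theta$.

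**Theorem 3.** *Given $\theta$, let $K$ be Poisson with mean $d\theta$. If*
$$\kappa:=\frac{\mu^2}{d}\,E\left[\frac{E[s^2\mid K]^2}{E[\theta^2\mid K]}\right]<1,$$
*then the model (18) shows that $(d,\mu)$ is unsafe.*

The proof must keep $\theta$ hidden, since revealing it would restore the KS threshold or a lower one. We therefore need subadditivity of information for a spin of unknown magnitude. For $\pm1$ spins such bounds go back to Evans et al. [2000]. Adding one branch at a time is also the method of Borgs et al. [2006].

**Lemma 2.** *Let $Ez=0$ and $|z^2/Ez^2-1|\le\frac12$. Given $z$, let $\sigma_1,\dots,\sigma_k$ be independent signs with means $u_jz$, where $|u_jz|<1$. Then*
$$E\big[E[z\mid\sigma_1,\dots,\sigma_k]^2\big]\le(Ez^2)^2\sum_ju_j^2 .$$

*Proof.* By scaling, assume $Ez^2=1$, so that $u_j^2\le1$. Let $m_j$ and $R_j$ be the posterior means of $z$ and $z^2$ after $j$ signs. Let $V_j=\sum_{i\le j}u_i^2$ and $u=u_{j+1}$.

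By Bayes' rule, the next sign $\sigma$ changes the posterior mean of a function $g(z)$ by $\sigma u\operatorname{Cov}_j(g,z)/(1+\sigma um_j)$. This martingale increment has conditional second moment
$$\frac{u^2\operatorname{Cov}_j(g,z)^2}{1-u^2m_j^2}\le u^2\operatorname{Var}_j(g)\,\frac{R_j-m_j^2}{1-u^2m_j^2}\le u^2\operatorname{Var}_j(g)\,R_j,$$
where the last step uses $u^2R_j\le1$.

Taking $g=z^2$, whose conditional variance is at most $\frac14$, gives $ER_j^2\le1+V_j/4$. Taking $g=z$ and using $R_j\ge\frac12$ gives
$$Em_{j+1}^2\le Em_j^2+u^2E\big[R_j(R_j-m_j^2)\big]\le(1-u^2/2)\,Em_j^2+u^2(1+V_j/4).$$
If $Em_j^2\le V_j$, the right side is at most $V_{j+1}$. Since $m_0=0$, induction proves the lemma. □

*Proof of Theorem 3.*

*Step 1: the tree.* Let $O_\ell$ consist of the shape of the first $\ell$ generations and the latent vectors of generation $\ell$. Write $E^*$ for expectation when the root has law $dP^*=\theta\,dP$. Let $\mathbb Q_\ell$ be the corresponding law of $O_\ell$. Put $m(O_\ell)=E^*[z_{\rm root}\mid O_\ell]$ and $r_\ell=E^*m(O_\ell)^2$.

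A root $(\theta,y)$ has a Poisson$(d\theta)$ number $K$ of children. They are i.i.d. with law $(1+\lambda zz')\,dP^*$. The observation $O_\ell$ of each branch therefore has law $(1+\lambda zm)\,d\mathbb Q_\ell$. In particular, $K$ and the values $m^{(1)},\dots,m^{(K)}$ of $m$ on the branches are sufficient statistics for the root.

Flipping all labels preserves $\mathbb Q_\ell$ and negates $m$. So, given $K$, the magnitudes $|m^{(j)}|$ are independent of the root and have second moment $r_\ell$. Given also these magnitudes and the root, the signs are independent with means $\lambda|m^{(j)}|z$. (Use a fair coin when $m^{(j)}=0$.)

The law of $z$ given $K$ is symmetric, and $z^2\in[0.88,1.16]$. Lemma 2 applies and gives
$$r_{\ell+1}\le\lambda^2\,E^*\big[K\,E^*[z^2\mid K]^2\big]\,r_\ell .$$
Let $p_k=e^{-d\theta}(d\theta)^k/k!$. Since $kp_k=d\theta\,p_{k-1}$ and $\theta^2z^2=s^2$, the coefficient of $r_\ell$ is
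$$\lambda^2\sum_{k\ge1}k\,\frac{E[\theta z^2p_k]^2}{E[\theta p_k]}=\lambda^2d\sum_{k\ge0}\frac{E[s^2p_k]^2}{E[\theta^2p_k]}=\kappa .$$
Hence $r_\ell\to0$.

Changing the label of the root changes the law of one branch's observation by at most $|\lambda z|\sqrt{r_\ell}$ in total variation. For a root with law $P$, the two conditional laws of $O_{\ell+1}$ given its label are thus at distance at most $2d\sqrt{r_\ell}$.

*Step 2: the graph.* We follow the reduction of Mossel et al. [2015] and Kanade et al. [2016]. Fix a node, and let $I$ be the set of nodes within distance $\ell$ of it. Give the learner, in addition, all latent vectors outside $I$. By Lemma 1 and Chebyshev's inequality, the following hold with probability at least $1-\epsilon\sum_{j\le\ell}(1.1d)^j-o(1)$:

- The neighbourhood of radius $\ell+1$ is a tree with at most $\ln n$ nodes.
- No label in $I$ is revealed.
- $n^{-1}\sum_{j\notin I}\theta_j=1+O(n^{-1/3})$ and $n^{-1}\sum_{j\notin I}s_jy_j=O(n^{-1/3})$.

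On this event, the posterior of $(x_i)_{i\in I}$ is proportional to
$$\prod_{i\in I}P(dx_i)\prod_{\text{edges meeting }I}W(x_i,x_j)\prod_{\text{non-edges meeting }I}\Big(1-\frac{W(x_i,x_j)}n\Big).$$
By (18), the last product equals $(1+o(1))\prod_{i\in I}e^{-d\theta_i}$, uniformly in $(x_i)_{i\in I}$. Without the factor $1+o(1)$, this is exactly the posterior on the Poisson tree given $O_{\ell+1}$.

By Lemma 1 and Step 1, any prediction for the node is correct with probability at most
$$\tfrac12+d\sqrt{r_\ell}+\epsilon\sum_{j\le\ell}(1.1d)^j+o(1).$$
Let $n\to\infty$, then $\epsilon\to0$, then $\ell\to\infty$. □

### 6.2 CHOOSING THE HIDDEN DEGREES

*Proof of the converses in Theorem 2.* Let $t=\sup|\theta-1|$ and $n_i=E[(\theta-1)^i\mid K]$. Then
$$\frac{E[s^2\mid K]^2}{E[\theta^2\mid K]}=\frac{(1+\frac23n_1+\frac19n_2)^2}{1+2n_1+n_2}=1-\tfrac23n_1+\tfrac{16}9n_1^2-\tfrac79n_2+O(t^3).$$
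We have $En_1=0$, $En_2=\operatorname{Var}\theta$ and $En_1^2=\operatorname{Var}\theta-E\operatorname{Var}(\theta\mid K)$. Therefore
$$\kappa=\frac{\mu^2}d\Big(1+\operatorname{Var}\theta-\tfrac{16}9\,E\operatorname{Var}(\theta\mid K)+O(t^3)\Big).\tag{19}$$

*Part 2.* Fix $d>1$, and let $\theta=1\pm t$ with equal probabilities. As $t\to0$, the total variation distance between the two conditional laws of $K$ tends to zero. So $E\operatorname{Var}(\theta\mid K)=t^2(1-o(1))$, and the bracket in (19) is $1-\frac79t^2+o(t^2)$.

Fix $t$ so small that the bracket is below one and $\sup z^2<\sqrt d$. Both $\kappa<1$ and $|\lambda|\sup z^2<1$ then hold at $\mu^2=d$. By continuity they hold whenever $\mu^2\le d+c(d)$, for some $c(d)>0$. Theorem 3 applies.

*Part 1.* First let $\theta$ have the Gamma law with shape $3d$ and rate $3d$. Its posterior given $K$ is Gamma with shape $3d+K$ and rate $4d$. So
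$$\operatorname{Var}\theta=\frac1{3d},\qquad E\operatorname{Var}(\theta\mid K)=\frac1{4d}.$$

Now condition $\theta$ on the interval $\{\theta-1-\ln\theta\le d^{-9/10}\}$, on which $t=O(d^{-9/20})$. The mean remains exactly one. Indeed, $\theta-1$ times the density is a constant multiple of the derivative of $(\theta e^{-\theta})^{3d}$, and this function takes equal values at the two endpoints.

By Chernoff's bound, the discarded mass is at most $2\exp(-3d^{1/10})$. The new variance is therefore at most $\frac1{3d}+O(d^{-2})$. The new value of $E\operatorname{Var}(\theta\mid K)$ is at least $\frac1{4d}-O(d^{-2})$. To see this, use the new posterior mean, which lies in $[0,2]$, as an estimator under the Gamma law. Its mean squared error is at least $\frac1{4d}$, and by Cauchy–Schwarz the discarded event contributes $O(d^{-2})$.

Since $\frac13-\frac{16}9\cdot\frac14=-\frac19$, (19) gives
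$$\kappa\le\frac{\mu^2}d\Big(1-\frac1{9d}+O(d^{-27/20})\Big).$$
This is below one when $\mu^2\le d+\frac19-Cd^{-1/3}$. For large $d$ we also have $|\lambda|\sup z^2<1$, so Theorem 3 applies. □

**Discussion.** The constant has the same origin on both sides. Near degree $d$, the rule $h_\star$ scales like the power $-1/3$ of a node's own degree. The Poisson noise in that degree then has relative cost $(1/3)^2/d$. In the hard model, a node's signal strength $s$ scales like the power $1/3$ of its expected degree. Moreover, (17) is an equality only at $t=1$. This corresponds to expected degrees that are uncorrelated across edges, as they are in (18).

## 7 CONCLUSION

Mean degree and mean homophily alone guarantee that G-SSL beats chance with scarce labels on every sparse latent model, once $\mu^2$ exceeds $d+\frac19+o(1)$. The constant cannot be lowered, and a local propagation algorithm attains it. We have not optimised the advantage $\delta$ or the degree of the filter. Two questions remain open. One is the exact threshold at each finite $d$, which we place in $(d,d+1]$. The other is whether a bounded number of labels suffices at the same threshold when $W$ is bounded.

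## References

E. Abbe, S. Li, and A. Sly. Learning sparse graphons and the generalized Kesten–Stigum threshold. arXiv:2006.07695, 2020.

E. Abbe and C. Sandon. Proof of the achievability conjectures for the general stochastic block model. *Communications on Pure and Applied Mathematics*, 2018.

B. Bollobás, S. Janson, and O. Riordan. The phase transition in inhomogeneous random graphs. *Random Structures & Algorithms*, 2007.

C. Borgs, J. Chayes, E. Mossel, and S. Roch. The Kesten–Stigum reconstruction bound is tight for roughly symmetric binary channels. In *FOCS*, 2006.

T. T. Cai, T. Liang, and A. Rakhlin. Weighted message passing and minimum energy flow for heterogeneous stochastic block models with side information. *JMLR*, 2020.

W. Evans, C. Kenyon, Y. Peres, and L. J. Schulman. Broadcasting on trees and the Ising model. *Annals of Applied Probability*, 2000.

L. Gulikers, M. Lelarge, and L. Massoulié. Non-backtracking spectrum of degree-corrected stochastic block models. In *ITCS*, 2017.

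L. Gulikers, M. Lelarge, and L. Massoulié. An impossibility result for reconstruction in the degree-corrected stochastic block model. *Annals of Applied Probability*, 2018.

V. Kanade, E. Mossel, and T. Schramm. Global and local information in clustering labeled block models. *IEEE Transactions on Information Theory*, 2016.

C. Ke and J. Honorio. Exact inference with latent variables in an arbitrary domain. arXiv:1902.03099, 2019.

H. Kesten and B. P. Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Annals of Mathematical Statistics*, 1966.

F. Krzakala, C. Moore, E. Mossel, J. Neeman, A. Sly, L. Zdeborová, and P. Zhang. Spectral redemption in clustering sparse networks. *PNAS*, 2013.

G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

L. Massoulié. Community detection thresholds and the weak Ramanujan property. In *STOC*, 2014.

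A. Moitra, W. Perry, and A. S. Wein. How robust are reconstruction thresholds for community detection? In *STOC*, 2016.

E. Mossel, J. Neeman, and A. Sly. Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields*, 2015.

E. Mossel, J. Neeman, and A. Sly. A proof of the block model threshold conjecture. *Combinatorica*, 2018.

W. Rudin. *Real and Complex Analysis*. McGraw-Hill, third edition, 1987.

S. Sheshadri, A. Saha, P. Patel, S. Datta, and N. Ganguly. Graph-based semi-supervised learning through the lens of safety. In *UAI*, 2021.

L. Stephan and L. Massoulié. Non-backtracking spectra of weighted inhomogeneous random graphs. arXiv:2004.07408, 2020.
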